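# Hardness of learning noisy parities and decision trees from planted 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that if planted 3-SAT formulas with $n^{1.4+\epsilon}$ clauses cannot be told from random formulas in polynomial time, then learning parities with noise (LPN) is hard over the uniform distribution. This holds for any polynomial number of examples and at polynomially small noise. The proof is a polynomial-time reduction from noisy equations with three variables each to standard, dense LPN. If the planted problem stays hard for $o(n^{1.5})$ clauses, then juntas, decision trees and DNF formulas of any unbounded size are hard to learn. This size bound is optimal.

## 1 Introduction

A PAC learner sees labeled examples drawn from an unknown distribution and must predict the labels of new ones. It may use any efficient predictor, so known lower bounds rest on average-case assumptions. Daniely and Shalev-Shwartz [DS] derived many such bounds from the hardness of refuting random $K$-SAT formulas. Their main one concerns DNF formulas of size $N^{\epsilon}$ in $N$ variables. We ask how far lower bounds of this kind can be pushed, in the simplicity of the distribution and in the size of the target.

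On the distribution, Theorem 1.9 of [DS] states that agnostically learning parities is hard even for uniform examples. Its proof has a gap. It invokes [FGKP], whose reduction starts from learning DNF formulas *over the uniform distribution*, and the hard distributions of [DS] are far from uniform. The missing statement is a strong one: by another theorem of [FGKP], it would base the hardness of LPN on random formulas.

On the size, [DS] leave decision trees as their first open question.

We address both points, using the planted version of random 3-SAT. Under the assumptions stated below:

1. LPN is hard, already at a polynomially small noise rate.
2. Agnostically learning parities, or halfspaces, is hard over the uniform distribution.
3. Learning functions of $\omega(1)$ variables is hard. So is learning decision trees or DNF formulas of size $\omega(1)$.

Our assumptions differ from that of [DS]. Whether their Theorem 1.9 holds under their own assumption remains open.

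### 1.1 The planted 3-SAT assumption

We use the model of Feldman, Perkins and Vempala [FPV]. Let $Q$ be a distribution on the seven truth patterns that satisfy a clause. Draw a hidden assignment uniformly. For each clause, draw three variables uniformly and a pattern from $Q$, and sign the literals so that the hidden assignment gives them that pattern. The problem $\mathrm{PSAT}_M$ is to distinguish such a formula with $M$ clauses from a uniformly random one. It is *hard* if no polynomial-time algorithm does so for all $Q$.

**Assumption 1.1.** $\mathrm{PSAT}_{n^{1.4+\epsilon}}$ is hard for some $\epsilon\in(0,0.1)$.

**Assumption 1.2.** $\mathrm{PSAT}_M$ is hard for every $M=o(n^{1.5})$.

The second assumption implies the first. A refutation algorithm is also a distinguisher, so each implies hardness of refutation with the same number of clauses.

**A candidate distribution.** Give the patterns with one, two and three true literals total weights $\frac{3-2\eta}4$, $\eta$ and $\frac{1-2\eta}4$, as in [B+], and take $\eta=n^{-0.3}$. Single literals are unbiased. Pairs are too weakly correlated for spectral tests, and there is too much noise for Gaussian elimination.

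**Known algorithms.** Polynomial time suffices with $Cn^{1.5}$ clauses [FO]. With $n^{1.5}/\sqrt{\ell}$ clauses, up to logarithmic factors, known methods take time $n^{O(\ell)}$ [RRS]. Sum-of-squares lower bounds match this trade-off up to such factors [KMOW].

**Why the second assumption is sharp.** Decision trees can be learned in quasi-polynomial time [EH]. A polynomial-time reduction to them from $n^{1.5-\epsilon}$ clauses would therefore solve that planted problem in quasi-polynomial time.

### 1.2 Results

Throughout, $n$ is the number of variables of a formula and $N$ is the dimension of a learning problem. Constants in exponents are rational.

**The uniform distribution.**

**Theorem 1.3.** Let $0<\epsilon<0.1$ and $0<\delta<5\epsilon/3$. If $\mathrm{PSAT}_{n^{1.4+\epsilon}}$ is hard, then LPN with noise rate $N^{-\delta}$ is hard.

We deduce this from a statement about linear equations. Let $\mathrm{XOR}_{M,\eta}$, also called sparse LPN, be the problem of distinguishing $M$ planted three-variable equations with noise rate $\eta$ from random equations.

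**Theorem 1.4.** Let $0<a\le 1/4$ and $\delta>0$. If LPN with noise rate $N^{-\delta}$ is easy, then for some constant $C$ the problem $\mathrm{XOR}_{M,\eta}$ is easy for
$$M=Cn^{3/2-a/2},\qquad \eta=n^{-a-3\delta/2}.$$

**Corollary 1.5.** Under Assumption 1.1, neither parities nor halfspaces are efficiently agnostically learnable over the uniform distribution on the cube.

The claim for parities is immediate. For halfspaces we use an observation from [KKMS]: a parity of $l$ bits has correlation $\Omega(l^{-1/2})$ with their majority or its negation. So an agnostic learner with accuracy $1/N$ predicts noisy parities with advantage $\Omega(N^{-1/2})$.

**Small targets.** A $\kappa$-junta is a function that depends on at most $\kappa$ coordinates.

**Theorem 1.6.** Let $\kappa(N)\to\infty$ with $\kappa(N)\le\log N$. If $\kappa(N)$-juntas are efficiently PAC learnable, then for some constant $C$ the problem $\mathrm{PSAT}_M$ is easy for $M=Cn^{1.5}/\sqrt{\kappa(n^2)}$.

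A $\kappa$-junta has a decision tree with $2^\kappa$ leaves, a DNF with $\kappa2^\kappa$ literals, and a CNF with $2^\kappa$ clauses. This gives the following.

**Corollary 1.7.** Let $s(N)\to\infty$. Under Assumption 1.2, it is hard to learn decision trees with $s(N)$ leaves, DNF formulas with $s(N)$ literals in total, and intersections of $s(N)$ halfspaces.

Juntas, trees and DNF formulas of constant size can be learned by exhaustive search. For these three classes the size bound cannot be improved.

### 1.3 Related work

The closest work is by Applebaum, Barak and Wigderson [ABW]. They built public-key encryption from $O(n^{1.4})$ three-variable equations with noise about $n^{-0.2}$. Their secret key is an *even cover*, a small set of equations whose left sides sum to zero. Feige, Kim and Ofek [FKO] had shown that random instances contain such sets. We take from these papers the idea that a planted cover is statistically hidden, and Lemma 3.1 is a version of their second-moment estimates. The examples in Section 4 are essentially repeated ciphertexts of [ABW], used in the manner of Kearns and Valiant [KV]. The main new step is Lemma 3.4, which makes the examples uniform.

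Bangachev, Bresler, Tiegel and Vaikuntanathan [BBTV] reduce dense LPN to sparse LPN, and obtain sparse hardness from near-exponential dense hardness. Theorem 1.4 goes in the other direction and needs only polynomial hardness. Bresler and Harbuzova [BH] give reductions among sparse problems. Reductions to LPN from worst-case coding problems appear in [BLVW, AGNTV].

Hardness of learning $O(\log N)$-juntas was shown in [ABW] under two other assumptions taken together. Vardi [V] recently reached $\omega(\log\log N\cdot\log\log\log N)$ relevant variables, assuming exponential hardness of LWE. Theorem 1.6 reaches $\omega(1)$, under an incomparable assumption. Daniely and Vardi [DV] obtained hardness for DNF formulas with $\omega(1)$ terms from local pseudorandom generators, but their terms are polynomially long.

## 2 Preliminaries

Logarithms are in base two, and statements are meant for large $n$. We ignore the rounding of sampling probabilities, which changes distributions by exponentially small amounts.

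### 2.1 PAC learning and noisy parities

An efficient PAC learner receives examples $(x,f(x))$, where $f$ is in the class and $x$ has an arbitrary distribution. In polynomial time, and with probability $0.9$, it outputs a circuit of error at most $0.1$. An agnostic learner accepts arbitrary labels. In time $\mathrm{poly}(N,1/\epsilon)$ it comes within $\epsilon$ of the best error in the class. We stop any learner that exceeds its time bound.

An LPN example with secret $s\in\mathbb F_2^N$ is a pair $(x,\langle x,s\rangle+e)$, where $x$ is uniform and $e\sim\mathrm{Ber}(\rho)$ is independent of $x$. We call LPN *easy* if there are a constant $c$ and a polynomial-time algorithm that, for every $s$, outputs with probability at least $N^{-c}$ a circuit of error at most $\frac12-N^{-c}$. The secret can be rerandomized, so hardness in this sense implies hardness of recovering a uniform secret.

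### 2.2 Planted formulas and noisy equations

A *triple* is a sequence $x=(x_1,x_2,x_3)$ of distinct elements of $[n]$. A clause is a triple with signs $\sigma\in\{\pm1\}^3$. In a planted formula, $\psi\in\{\pm1\}^n$ is uniform. Each clause independently has a uniform triple and signs $\sigma_j=z_j\psi_{x_j}$, where $z\sim Q$ and $Q(-1,-1,-1)=0$. In a random formula the signs are uniform. The algorithm is given $Q$.

For $u\in\mathbb F_2^n$ write $u(x)=u_{x_1}+u_{x_2}+u_{x_3}$. For a list $B=(B_1,\dots,B_M)$ of triples, let $P_\eta(B)$ be the distribution of
$$\big(u(B_i)+e_i\big)_{i\le M},$$
where $u$ is uniform and the $e_i$ are independent $\mathrm{Ber}(\eta)$ bits. Given $B$, it can be sampled efficiently.

An instance of $\mathrm{XOR}^t_{M,\eta}$ is a list $B$ of $M$ independent uniform triples, together with $t$ independent vectors in $\mathbb F_2^M$. The vectors come from $P_\eta(B)$ in the *planted* case and are uniform in the *random* case. We write $\mathrm{XOR}$ for $\mathrm{XOR}^1$.

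A test's *advantage* is its acceptance probability in the planted case minus that in the random case. A problem is *easy* if a polynomial-time test is correct with probability at least $3/4$ in each case. We can discard equations and add noise, so easiness persists with more equations or with a lower, known noise rate.

### 2.3 Two reductions

The first reduction is the XOR principle of Feige [F, FKO], in the planted setting.

**Lemma 2.1.** Let $n^{1.1}\le M\le n^2$ and $6\sqrt{n/M}\log n\le\eta<1/2$. If $\mathrm{XOR}_{M,\eta}$ is easy, then so is $\mathrm{PSAT}_M$.

The second lets us use many vectors with one list. It is an XOR lemma for pseudorandomness, of the kind proved by Maurer and Tessaro [MT]. Put $R=\lceil\log^2n\rceil$.

**Lemma 2.2.** Let $M,t\le\mathrm{poly}(n)$. Suppose a polynomial-time test for $\mathrm{XOR}^t_{M,\eta}$ has advantage at least a constant $\alpha>0$. Then $\mathrm{XOR}_{CM,\eta/R}$ is easy, where $C$ depends only on $\alpha$.

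Both lemmas are proved in Section 5.

## 3 Proof of Theorems 1.3 and 1.4

### 3.1 An overview

An *even cover* of a list $B$ is a nonempty set $T$ of positions whose triples contain every variable an even number of times. For $y\sim P_\eta(B)$, the sum $\sum_{i\in T}y_i$ vanishes except with probability at most $|T|\eta$. So one coordinate of $y$ is a noisy parity of the others. We regard the whole vector $y$ as one example, and the cover as the secret.

These examples are not uniform, so an LPN learner may fail on them. It would not be enough to know that $y$ looks uniform. We need the coordinates outside $T$ to look uniform to an observer who also knows $T$.

We therefore choose the cover ourselves, along with the values of its variables, and attach it to a given instance. The difficulty is to label the other triples that touch these variables. Each contains two further variables whose values we do not know, and there are too many to guess. We make those two variables copies of one variable of the given instance, so that the unknown value cancels.

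A planted instance then yields a planted instance containing our cover. A random instance yields true LPN examples. If the learner behaves differently in the two cases, we have a test. If it succeeds in both, then it also succeeds on ordinary planted instances with constant probability, because the cover is statistically hidden. This again gives a test.

### 3.2 From random lists to lists with a hidden cover

Put $k=\lfloor n/3\rfloor$ and fix disjoint sets $V_1,V_2,V_3\subset[n]$ of size $k$. A triple is *aligned* if it lies in $V_1\times V_2\times V_3$. A uniform triple is aligned with probability at least $1/28$. For an even number $2\le q\le\sqrt k$, set
$$m=\left\lceil 10^4\,k^{3/2}/\sqrt q\right\rceil.\tag{1}$$

Define a random pair $(B^*,T)$ as follows.

1. Choose a uniform set $T\subset[m]$ of size $q$.
2. Independently for $l=1,2,3$, choose a uniform perfect matching of $T$. Give each matched pair an independent uniform variable from $V_l$, and make it the $l$-th entry of both triples.
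3. Fill the positions outside $T$ with independent uniform aligned triples.

Then $T$ is an even cover of $B^*$. Let $\Lambda$ be the density of $B^*$ with respect to a uniform list $B$ of $m$ aligned triples.

**Lemma 3.1.** $\mathbb E\,\Lambda(B)^2\le1.01$. In particular, $B$ has an even cover of size $q$ with probability at least $0.95$.

**Proof.** Write $\Lambda$ as an average over $T$ and expand the square. For two sets $T,T'$, the positions outside $T\cap T'$ integrate out. The three entries of the triples are generated independently, so
$$\mathbb E\Lambda^2=\sum_{j=0}^q\Pr\big(|T\cap T'|=j\big)\,A_j^3,\qquad A_j=k^j\Pr(Z=Z').$$
Here $Z,Z'$ are independent copies of the vector of first entries at $j$ fixed positions of a cover. Note that $A_0=A_1=1$.

Call these positions $[j]$, and condition on the two matchings $\pi,\pi'$. Suppose they have $b$ and $b'$ pairs inside $[j]$, and that $\pi\cup\pi'$ has $c$ cycles inside $[j]$. A common pair counts as a cycle. Then $Z$ and $Z'$ are uniform on sets of sizes $k^{j-b}$ and $k^{j-b'}$, which share $k^{j-b-b'+c}$ vectors. Hence $A_j=\mathbb E\,k^c$.

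The union of these cycles is a set $U\subset[j]$ that both matchings preserve. One matching preserves a given set of size $2i$ with probability
$$p_i=\frac{(2i-1)!!}{D_i}\le\Big(\frac jq\Big)^i,\qquad D_i=(q-1)(q-3)\cdots(q-2i+1).$$
The factors of $D_i$ are the $i$ largest factors of $(q-1)!!$, and $(q-1)!!\ge(q/2)!\ge(q/2e)^{q/2}$. So $D_i\ge(q/2e)^i$.

For a fixed matching of $U$, the sum of $k^{\#\text{cycles}}$ over all second matchings is $k(k+2)\cdots(k+2i-2)\le(2k)^i$. This follows by induction: the first point either closes a cycle with its partner or is joined to one of $2i-2$ other points. So $U$ contributes at most
$$p_i^2\,\frac{(2k)^i}{(2i-1)!!}=p_i\,\frac{(2k)^i}{D_i}\le\Big(\frac{4ejk}{q^2}\Big)^i$$
to $A_j$. There are at most $2^j$ sets $U$, and $q^2\le k$. Thus $A_j\le(16ejk/q^2)^{j/2}$.

Finally, $\Pr(|T\cap T'|=j)\le\binom qj(q/m)^j\le(eq^2/(jm))^j$. Since $j\le q$, the $j$-th term of the sum is at most
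$$\Big(\frac{64e^{5/2}\sqrt j\,k^{3/2}}{qm}\Big)^j\le0.08^j.$$
The terms $j=0,1$ add up to at most $1$, and the others to less than $0.01$. The statistical distance between $B$ and $B^*$ is then at most $\frac12\sqrt{0.01}=0.05$. ∎

### 3.3 From a learner to a test for a hidden relation

For a nonempty $T\subset[m]$, let $\mu_{T,\rho}$ be the distribution on $\mathbb F_2^m$ under which $\sum_{i\in T}y_i\sim\mathrm{Ber}(\rho)$ and $y$ is uniform given this sum.

**Lemma 3.2.** Suppose LPN with noise rate $N^{-\delta}$ is easy. Let $N=m-1$, and let $\rho\le N^{-\delta}$ be known. There is a polynomial-time test $\mathcal T$ on $t=\mathrm{poly}(n)$ independent vectors such that:

- for every nonempty $T$, it accepts vectors from $\mu_{T,\rho}$ with probability $1-o(1)$;
- it accepts uniform vectors with probability $o(1)$.

**Proof.** For each $i\in[m]$, treat coordinate $i$ as the label and the others as the example. Flip each label with probability $(N^{-\delta}-\rho)/(1-2\rho)$. Run the learner $nN^c$ times on fresh data, and evaluate each output on $nN^{2c}$ further examples. Accept if some empirical error is at most $\frac12-\frac12N^{-c}$.

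By Hoeffding's inequality, all empirical errors are within $\frac12N^{-c}$ of the true errors, except with probability $\mathrm{poly}(n)e^{-n/2}$. For uniform vectors, every true error is $\frac12$. For $\mu_{T,\rho}$ and $i\in T$, the data are LPN examples with secret $T\setminus\{i\}$ and noise rate $N^{-\delta}$. Some run then succeeds, except with probability $e^{-n}$. ∎

### 3.4 From a hidden cover to an isolated one

In this subsection $q\to\infty$ and $q\le n^{1/4}$. Let $W$ be the set of variables that occur in the cover $T$ of $B^*$. A triple at a position outside $T$ is *near* if it meets $W$, and *far* otherwise.

Define a multigraph $G$ on $[n]\setminus W$. Each near triple with exactly one variable in $W$ gives an edge between its other two variables. An aligned triple is *free* if it avoids $W$ and its variables lie in three different components of $G$.

Let $\mathcal E$ be the event that all of the following hold.

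1. $|W|=3q/2$, and the three matchings together form a connected graph on $T$.
2. Every near triple has exactly one variable in $W$.
3. $G$ is a forest whose components have at most three vertices.
4. Every far triple is free.

**Lemma 3.3.** $\Pr(\mathcal E)\ge p_*$ for an absolute constant $p_*>0$.

**Proof.** *Condition 1.* Two matched pairs receive the same variable with probability $O(q^2/k)$. We have $p_i=\binom{q/2}i/\binom q{2i}$ and $\binom q{2i}\ge\binom{q/2}i^2$. So the matchings are disconnected with probability at most
$$\sum_{1\le i\le q/4}\binom q{2i}p_i^3\le\sum_{1\le i\le q/4}\binom{q/2}i^{-1}=O(1/q).$$

*Condition 2.* It fails with probability $O(mq^2/k^2)=O(n^{-1/8})$.

*Condition 3.* Put $p=mq/(2k^3)$, so that $np=O(n^{-3/8})$. A given multigraph with $l$ edges is contained in $G$ with probability at most $p^l$. The expected number of cycles, including parallel edges, is at most $\sum_{l\ge2}(np)^l=o(1)$. The expected number of trees on four vertices is $O(n^4p^3)=O(n^{-1/8})$.

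*Condition 4.* By Markov's inequality, with probability at least $0.9$ there are at most $15mq/k$ near triples. Fix a cover and near triples, with their positions, that satisfy this bound and conditions 1–3. At most $23mq/k$ pairs of variables share a component. The far triples are independent and uniform among the aligned triples that avoid $W$. Each contains a given pair with probability at most $2/k^2$. So all of them are free with probability at least
$$(1-46mq/k^3)^m\ge\exp(-92m^2q/k^3).$$
By (1), this is bounded below by a positive constant. ∎

**Lemma 3.4.** Let $\rho=\frac12(1-(1-2\eta)^q)$. There is a polynomial-time randomized map from instances of $\mathrm{XOR}^t_{2000m,\eta}$ to $t$ vectors in $\mathbb F_2^m$, which fails with probability $o(1)$. Up to statistical distance $o(1)$, its output is obtained by drawing $(B^*,T)$ conditioned on $\mathcal E$ and then taking:

- $t$ independent samples from $P_\eta(B^*)$, if the input is planted;
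- $t$ independent samples from $\mu_{T,\rho}$, if the input is random.

**Proof.** *The list.* Sample $(B^*,T)$ until $\mathcal E$ holds, and give up after $n$ attempts. Keep the cover and the near triples, and erase the far triples. Given what we kept and given $\mathcal E$, the erased triples were independent and uniform among the free triples. We redraw them from the input.

Let $\phi$ send each vertex of $G$ to a fixed representative of its component. Applied entrywise, $\phi$ maps a free triple to a triple of distinct variables. For a triple $z$, let $F(z)$ be the set of free triples mapped to $z$. By condition 3, $|F(z)|\le27$.

Go through the input triples. Keep $z$ with probability $|F(z)|/27$, and if it is kept, *lift* it to a uniform element of $F(z)$. One step produces each free triple with the same probability, namely $1/(27n(n-1)(n-2))$. So the lifts are independent uniform free triples.

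There are $(1-o(1))k^3$ free triples, so a step produces a lift with probability more than $1/1000$. With probability $1-o(1)$ we get at least $m$ lifts, and otherwise we fail. Put the first lifts in the erased positions. The resulting list has the law of $B^*$ given $\mathcal E$.

*The vectors.* Treat each input vector $y$ separately, with a fresh uniform $d\in\mathbb F_2^n$.

- A cover triple or near triple $x$ receives $d(x)$ plus a fresh $\mathrm{Ber}(\eta)$ bit.
- A triple $x$ lifted from input position $i$ receives $d(x)+y_i$.

*The planted case.* Let $u$ be the assignment behind $y$. Define
$$u'_v=\begin{cases}d_v&v\in W,\\ d_v+u_{\phi(v)}&v\notin W.\end{cases}$$
Then $u'$ is uniform and independent of the list and the noise. For a cover triple, $u'(x)=d(x)$. The same holds for a near triple, because its two variables outside $W$ have the same representative. For a lift, $u'(x)=d(x)+u(\phi(x))$, and $y_i$ is $u(\phi(x))$ plus noise. So every triple receives $u'(x)$ plus its own independent noise bit.

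*The random case.* Each input position is used at most once, so the bits of the lifts are uniform and independent of everything else. Since $G$ is a forest, the sums $d_v+d_w$ over its edges are independent and uniform. They do not involve $d|_W$. So the bits of the near triples are uniform and independent of those on $T$.

By condition 1, the map $d|_W\mapsto(d(B^*_i))_{i\in T}$ is the incidence map of a connected graph with vertex set $T$ and edge set $W$. Its image is the space of vectors of even weight. After noise is added, the bits on $T$ have sum $\mathrm{Ber}(\rho)$ and are uniform given that sum. ∎

### 3.5 Wrapping up

**Proof of Theorem 1.4.** Let $q$ be the largest even number that is at most $n^a$. Define $m$ by (1), and put $N=m-1$ and $\eta'=Rn^{-a-3\delta/2}$. Since $N=O(n^{3/2-a/2})$,
$$\rho=\tfrac12\big(1-(1-2\eta')^q\big)\le q\eta'\le Rn^{-3\delta/2}\le N^{-\delta}.$$
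Take $\mathcal T$ and $t$ from Lemma 3.2. On an instance of $\mathrm{XOR}^t_{2000m,\eta'}$, run two tests and accept if either accepts.

1. Restrict the vectors to the first $m$ aligned triples. Accept if $\mathcal T$ accepts them.
2. Apply Lemma 3.4. Accept if $\mathcal T$ *rejects* the output.

A test that cannot form its input rejects. This has probability $o(1)$.

In the random case, $\mathcal T$ sees uniform vectors in the first test and samples of $\mu_{T,\rho}$ in the second. Each test accepts with probability $o(1)$.

For the planted case, let $g(B)$ be the probability that $\mathcal T$ accepts $t$ samples from $P_{\eta'}(B)$. Put $\beta=\mathbb E[g(B^*)\mid\mathcal E]$. The second test accepts with probability $1-\beta-o(1)$. The first accepts with probability $\mathbb E\,g(B)-o(1)$, where $B$ is a uniform aligned list. By Cauchy–Schwarz and Lemmas 3.1 and 3.3,
$$(p_*\beta)^2\le\big(\mathbb E\,g(B^*)\big)^2=\big(\mathbb E\,\Lambda(B)g(B)\big)^2\le1.01\,\mathbb E\,g(B).$$
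Whether $\beta\le\frac12$ or $\beta>\frac12$, the combined test has advantage at least $p_*^2/5$. Lemma 2.2 now shows that $\mathrm{XOR}_{O(m),\eta'/R}$ is easy. ∎

**Proof of Theorem 1.3.** Since $\delta<5\epsilon/3$, we can choose $a\in(0,1/4]$ with
$$0.2-2\epsilon<a<0.2+\epsilon/2-3\delta/2.$$
Let $M=n^{1.4+\epsilon}$. Then $Cn^{3/2-a/2}\le M$ and $6\sqrt{n/M}\log n\le n^{-a-3\delta/2}$. If LPN were easy, Theorem 1.4 and Lemma 2.1 would make $\mathrm{PSAT}_M$ easy. ∎

## 4 Proof of Theorem 1.6

Suppose the learner runs in time $N^c$. Put $N=n^2$ and $\eta=n^{-1/5}$, and fix an odd constant $r\ge22(c+1)$. Let $q\ge2$ be even with $rq\le\kappa(N)$, and define $m$ by (1). We give a test for $\mathrm{XOR}^t_{30m,\eta}$, where $t=r(N^c+n)$.

1. Restrict the vectors to the first $m$ aligned triples. Reject if there are fewer.
2. Choose one uniform vector $w\in\mathbb F_2^m$.
3. Split the vectors into groups $(y^1,\dots,y^r)$. For each group draw a uniform bit $b$, and form the example $(y^1+bw,\dots,y^r+bw)$ with label $b$. Pad it with zeros to dimension $N$.
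4. Train the learner on $N^c$ examples. Accept if its output errs on at most a quarter of the other $n$.

In the random case the labels are independent of the examples, and the test accepts with probability $o(1)$.

In the planted case, Lemma 3.1 gives an even cover $T$ of size $q$ with probability at least $0.95-o(1)$. Independently, $\sum_{i\in T}w_i=1$ with probability $\frac12$. Fix a list and a vector $w$ with these properties. The examples are now independent and identically distributed.

Let $f$ sum the coordinates in $T$ within each of the $r$ blocks and output the majority of these sums. This is an $rq$-junta. The sums equal $b$ independently, each except with probability at most $q\eta$. Since $q\le2\log n$,
$$\Pr(f\ne b)\le2^r(q\eta)^{r/2}\le n^{-r/11}\le n^{-2c-2}.$$
So the sample is within statistical distance $o(1)$ of one labeled by $f$. The test accepts with probability at least $0.95\cdot0.5\cdot0.9-o(1)$, and its advantage exceeds $1/3$.

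By Lemma 2.2, $\mathrm{XOR}_{C_0m,\eta/R}$ is easy for an absolute constant $C_0$. The running time is bounded by a polynomial that does not depend on $q$.

Given $M=Cn^{1.5}/\sqrt{\kappa(N)}$ equations, use the smallest even $q\ge2$ with $C_0m\le M$. Then $q\le2+O(\kappa(N)/C^2)$, so $rq\le\kappa(N)$ when $C$ is large enough. Finally, $6\sqrt{n/M}\log n\le n^{-1/4+o(1)}\le\eta/R$, and Lemma 2.1 applies. ∎

## 5 Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** For $S\subset\{1,2,3\}$ let $\beta_S=\mathbb E_{z\sim Q}\prod_{j\in S}z_j$. Put $s=\sqrt{M/n}\log n$.

Suppose first that $|\beta_S|\ge2sn/M$ for some $S$ of size one or two. Choose distinct $j,l$ with $S\subset\{j,l\}$. For each clause, form the $n\times n$ matrix whose only nonzero entry is $\prod_{i\in S}\sigma_i$, at position $(x_j,x_l)$. Let $Z$ be the sum of these matrices.

In the random case $\mathbb EZ=0$. In the planted case, given $\psi$, the mean is $\frac{M\beta_S}{n(n-1)}$ times a rank-one sign matrix with its diagonal removed. So $\|\mathbb EZ\|\ge M|\beta_S|/n\ge2s$.

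We use the matrix Bernstein inequality [T, Theorem 1.6]. For independent centered $n\times n$ matrices $X_i$ of norm at most $L$, with $\|\sum\mathbb EX_iX_i^\top\|\le v$ and $\|\sum\mathbb EX_i^\top X_i\|\le v$, it gives
$$\Pr\Big(\big\|\textstyle\sum X_i\big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2/2}{v+Ls/3}\Big).$$
Here $L=2$ and $v=M/n$. Hence $\|Z-\mathbb EZ\|<s$ with probability $1-o(1)$ in both cases, and comparing $\|Z\|$ with $s$ solves the problem.

Otherwise all six of these coefficients are below $2sn/M$ in absolute value. Expanding
$$0=8Q(-1,-1,-1)=\mathbb E\prod_j(1-z_j)$$
gives $1-\beta_{\{1,2,3\}}\le12sn/M$. Therefore $\Pr(z_1z_2z_3=-1)\le6sn/M\le\eta$. Now
$$\sigma_1\sigma_2\sigma_3=\psi_{x_1}\psi_{x_2}\psi_{x_3}\cdot z_1z_2z_3.$$
Keeping only the product of each clause's signs thus gives planted equations with independent noise, of known rate at most $\eta$. A random formula gives random equations. ∎

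**Proof of Lemma 2.2.** We follow Levin's proof of the XOR lemma [L]. Add noise to bring the rate from $\eta/R$ up to the value $\eta_0$ with $(1-2\eta_0)^R=1-2\eta$. Fix a list $B$ and write $P=P_{\eta_0}(B)$. A sum of $R$ independent samples from $P$ has law $P_\eta(B)$. Let $\mathcal U$ be the uniform distribution on $\mathbb F_2^M$.

Call $B$ *good* if the given test has advantage at least $\alpha/2$ conditioned on $B$. A list is good with probability at least $\alpha/2$.

Let $D(y)$ run the test with $y$ in a uniformly chosen slot, samples from $P_\eta(B)$ before it, and uniform vectors after it. Define
$$f_j(z)=\mathbb E_{y^1,\dots,y^j\sim P}\,D(z+y^1+\dots+y^j)-\mathbb E_{y\sim\mathcal U}D(y).$$
Then $|f_j|\le1$, the uniform mean of $f_j$ is zero, and $f_j(z)=\mathbb E_{y\sim P}f_{j-1}(z+y)$. For good $B$, telescoping over the slots gives $f_R(0)\ge\gamma:=\alpha/(2t)$. Any value of $f_j$ can be estimated to within $\gamma/100$ in polynomial time, with failure probability $2^{-n}$.

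*Finding a test for one vector.* Start with $(j,z,b)=(R,0,\gamma)$, and repeat the following step while $b\le1$. Draw $\lceil10n/\gamma\rceil$ vectors $y$ from each of $P$ and $\mathcal U$. If some estimate of $|f_{j-1}(z+y)|$ is at least $3b$, move to $(j-1,z+y,2b)$. Otherwise stop. There are at most $\log(2/\gamma)<R$ moves.

The test we output takes a vector $y$, estimates $f_{j-1}(z+y)$, and clips the estimate to a value $\xi\in[-4b,4b]$. It accepts with probability $\frac12+\frac{\xi}{8b}$.

Let $B$ be good. Except with probability $o(1)$, two things hold. First, $|f_j(z)|\ge b$ throughout, so the loop ends by stopping. Second, at the stop, $|f_{j-1}(z+y)|>4b$ has probability at most $\gamma/10$ under each of $P$ and $\mathcal U$.

The means of $f_{j-1}(z+y)$ under these two distributions differ by $|f_j(z)|\ge b\ge\gamma$. Clipping and estimation change each mean by at most $0.11\gamma+o(b)$. So the two acceptance probabilities differ by at least $0.09$.

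*Combining the tests.* For any $B$, estimate both acceptance probabilities to within $1/n$, and negate the test if the estimate under $P$ is the smaller one. Its *vote* on the input vector is its output bit minus its estimated acceptance probability under $\mathcal U$. Votes lie in $[-1,1]$. Their mean is $o(1)$ in the random case and at least $0.09\alpha/2-o(1)$ in the planted case.

Split the $CM$ equations into $C$ blocks. In each block, choose a fresh uniform $d\in\mathbb F_2^n$ and add $d(x)$ to the bit of every triple $x$. This makes the blocks independent. Accept if their average vote exceeds $\alpha/50$. By Hoeffding's inequality, $C=O(\alpha^{-2})$ suffices. ∎

## 6 Open questions

1. Do Theorems 1.3 and 1.6 follow from hardness of refutation alone? Lemma 2.2 samples the noise distribution, which it cannot do for an arbitrary satisfiable formula.
2. Can the exponent $1.4$ be lowered? Covers have size about $n^3/M^2$ and the noise rate is about $\sqrt{n/M}$. Their product reaches $1$ at $M=n^{1.4}$.
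3. Does Corollary 1.7 hold over the uniform distribution, under the same assumption?
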